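# A Short Proof of the R-Linear Convergence of a Nonmonotone Derivative-Free Method for Symmetric Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen proved that a nonmonotone derivative-free method based on the implicit Lagrangian converges R-linearly for smooth, strongly monotone symmetric cone complementarity problems, when the weight $\theta$ in its search direction is positive and below a threshold. This paper gives a short, self-contained proof. One algebraic identity compares the implicit Lagrangian with its partial gradients, one inequality controls each step, and one induction gives the rate. The proof works for every self-dual cone and does not differentiate the mapping. For a mapping that is strongly monotone with modulus $\mu$ and Lipschitz continuous with constant $\nu$, it covers $0<\theta<4\mu/(4\mu+\nu^2)$, which exceeds the original range. We also reprove the convergence of the merit values for continuously differentiable mappings that need not be monotone, assuming that the initial level set is bounded and the method generates an infinite sequence.

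**Key words:** Symmetric cone complementarity problem, implicit Lagrangian, Moreau decomposition, nonmonotone line search, R-linear convergence.

## 1 Introduction

Let $\mathcal K$ be a closed convex cone in a finite-dimensional real inner product space $\mathbb V$. Assume that $\mathcal K$ is self-dual, i.e., $\mathcal K=\{y:\langle x,y\rangle\ge0\ \ \forall x\in\mathcal K\}$. The complementarity problem for a continuous mapping $F:\mathbb V\to\mathbb V$ asks for a point $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle\zeta,F(\zeta)\rangle=0. \tag{1}$$

Symmetric cones are self-dual, so (1) includes the symmetric cone complementarity problem (SCCP). For a fixed $\alpha>1$, the implicit Lagrangian is

$$\psi_\alpha(x,y):=\langle x,y\rangle+\frac1{2\alpha}\Big\{\|(x-\alpha y)_+\|^2-\|x\|^2+\|(y-\alpha x)_+\|^2-\|y\|^2\Big\}, \tag{2}$$

where $z_+$ is the point of $\mathcal K$ nearest to $z$. It is due to Mangasarian and Solodov [11] for the nonnegative orthant, and to Kong, Tunçel and Xiu [7] for symmetric cones. It yields the merit function $\Psi_\alpha(\zeta):=\psi_\alpha(\zeta,F(\zeta))$.

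Building on [12], Pan and Chen [14] minimize $\Psi_\alpha$ along the direction $-\theta\nabla_x\psi_\alpha-(1-\theta)\nabla_y\psi_\alpha$, with a nonmonotone line search of the type introduced in [5]. Their main result [14, Theorem 4.2] is that the merit values and the iterates converge R-linearly. It assumes that $F$ is continuously differentiable, Lipschitz continuous and strongly monotone with modulus $\mu$, that $\nabla F$ is Lipschitz continuous on a bounded set containing all trial points, and that

$$0<\theta\le\bar\theta:=\frac{2\mu}{2\mu+1+(\nu+1)^2}, \tag{3}$$

where $\nu$ bounds $\|\nabla F\|$ on that set. The restriction $\theta>0$ is tacit in [14]. It is used in the proof there, and Remark 4.2 shows that it is necessary.

The proof in [14] has several layers. It compares $\Psi_\alpha$ with its partial gradients through the natural residual, and it imports a coerciveness theorem and a global error bound. It then follows the pattern of Dai [2], grouping the iterates into blocks and extracting a contracting subsequence by a case distinction.

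We know of no other proof of this theorem, but there is related work. Hager, Phan and Zhang [6] obtained an R-linear rate for a nonmonotone proximal gradient method under strong convexity. Nonmonotone descent methods are analyzed through the Kurdyka–Łojasiewicz inequality in [9, 15]; to apply that theory here, one would still have to establish its boundedness, decrease and error conditions for $\Psi_\alpha$. Li, Meng and Yang [8] used the same inequality, together with generalized derivatives, to obtain a linear rate for nonsmooth variational inequalities. Their method has a different direction and a monotone line search. Alshahrani [1] treats a nonmonotone projection method whose rate comes from the contractivity of the projection step.

Our proof has three steps.

1. An identity writes $\psi_\alpha$ and $\|\nabla_x\psi_\alpha+\nabla_y\psi_\alpha\|^2$ as positive combinations of the same four nonnegative terms (Prop. 3.1). This replaces all the residual estimates.
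2. Completing one square bounds $\Psi_\alpha$ along the search direction, with explicit constants (Prop. 3.2). This removes the need for coerciveness, compactness and a Lipschitz constant of $\nabla\Psi_\alpha$.
3. The decrease required by the line search is at least a fixed multiple of the *new* merit value, so the rate follows by induction (Theorem 4.1). Summing the steps then produces the solution, without an error bound or an existence theorem.

Sections 2–4 contain this proof and rely on no cited result. Section 5, which the main theorem does not use, reproves the other convergence theorem of [14].

Throughout, $\|\cdot\|$ is the norm of $\mathbb V$. Strong monotonicity with modulus $\mu>0$ means that $\langle\zeta-\xi,F(\zeta)-F(\xi)\rangle\ge\mu\|\zeta-\xi\|^2$ for all $\zeta,\xi\in\mathbb V$.

## 2 Preliminaries

We need two classical facts about the projection, which go back to Moreau [13].

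**Lemma 2.1** *For all $z,s\in\mathbb V$,*

**(a)** *$z_+-z\in\mathcal K$ and $\langle z_+,z_+-z\rangle=0$;*

**(b)** *$0\le\|(z+s)_+\|^2-\|z_+\|^2-2\langle z_+,s\rangle\le\|s\|^2$.*

**Proof.** (a) The projection satisfies $\langle z_+-z,c-z_+\rangle\ge0$ for all $c\in\mathcal K$. Taking $c=0$ and $c=2z_+$ gives the orthogonality. Self-duality then gives $z_+-z\in\mathcal K$.

(b) Put $c:=(z+s)_+$. By (a), $\|c\|^2=\langle c,z+s\rangle\le\langle c,z_++s\rangle$. Hence $\|c\|\le\|z_++s\|$, which is the upper bound. The lower bound follows from

$$\|z_+\|^2+\langle z_+,s\rangle=\langle z_+,z+s\rangle\le\langle z_+,c\rangle\le\tfrac12\big(\|z_+\|^2+\|c\|^2\big).\qquad\square$$

By (b), $\|z_+\|^2$ has the continuous gradient $2z_+$. So $\psi_\alpha$ is continuously differentiable, with

$$\begin{aligned}p&:=\nabla_x\psi_\alpha(x,y)=y+\alpha^{-1}\big[(x-\alpha y)_+-x\big]-(y-\alpha x)_+,\\ q&:=\nabla_y\psi_\alpha(x,y)=x+\alpha^{-1}\big[(y-\alpha x)_+-y\big]-(x-\alpha y)_+.\end{aligned} \tag{4}$$

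Applying the upper bound in (b) to the two projections in (2), and expanding the other terms, gives for all $s,w\in\mathbb V$

$$\psi_\alpha(x+s,y+w)\le\psi_\alpha(x,y)+\langle p,s\rangle+\langle q,w\rangle-\langle s,w\rangle+\frac\alpha2\big(\|s\|^2+\|w\|^2\big). \tag{5}$$

## 3 Properties of the implicit Lagrangian

**Proposition 3.1** *Let $x,y\in\mathbb V$, and let $p,q$ be given by (4). Then $\langle p,q\rangle\ge0$ and*

$$\|p+q\|^2\le2(\alpha^2-1)\,\psi_\alpha(x,y)\le\alpha^2\|p+q\|^2. \tag{6}$$

*Moreover, if $\psi_\alpha(x,y)=0$, then $x,y\in\mathcal K$ and $\langle x,y\rangle=0$.*

**Proof.** Put $u:=(x-\alpha y)_+$ and $v:=(y-\alpha x)_+$. By Lemma 2.1(a), there are $u',v'\in\mathcal K$ with

$$x-\alpha y=u-\alpha u',\qquad y-\alpha x=v-\alpha v',\qquad\langle u,u'\rangle=\langle v,v'\rangle=0.$$

Then (4) reads $p=u'-v$ and $q=v'-u$, so $\langle p,q\rangle=\langle u',v'\rangle+\langle u,v\rangle\ge0$. Solving for $x$ and $y$ gives

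$$(\alpha^2-1)x=\alpha p+\alpha^2v'-u,\qquad(\alpha^2-1)y=\alpha q+\alpha^2u'-v. \tag{7}$$

Since $\psi_\alpha$ is positively homogeneous of degree two, Euler's formula gives $2\psi_\alpha(x,y)=\langle x,p\rangle+\langle y,q\rangle$. Inserting (7), we obtain

$$2(\alpha^2-1)\,\psi_\alpha(x,y)=\alpha\|p\|^2+\alpha\|q\|^2+2\alpha^2\langle u',v'\rangle+2\langle u,v\rangle, \tag{8}$$

whereas

$$\|p+q\|^2=\|p\|^2+\|q\|^2+2\langle u',v'\rangle+2\langle u,v\rangle.$$

All four terms are nonnegative, so (6) follows by comparing coefficients.

If $\psi_\alpha(x,y)=0$, then (8) gives $p=q=0$, that is, $v=u'$ and $v'=u$. By (7), $x=u$ and $y=u'$, which are orthogonal elements of $\mathcal K$. $\square$

The conclusions of Prop. 3.1 are known, apart from the constants. See [7] for the sign of $\langle p,q\rangle$ and the zeros of $\psi_\alpha$, [3, Section 10.3] for their counterparts for variational inequalities, and [14, (42)–(43)] for the comparison. The simplification is that identity (8) and its derivation yield all of them at once.

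For $\theta\in[0,1]$, evaluate $p$ and $q$ at $(x,y)=(\zeta,F(\zeta))$, and define

$$d(\zeta):=-\theta p-(1-\theta)q,\qquad h(\zeta):=\|p+q\|^2,\qquad\eta:=\min\{\theta,1-\theta\}.$$

Since $\langle p,q\rangle\ge0$, expanding the squares shows that

$$\eta^2h(\zeta)\le\|d(\zeta)\|^2\le h(\zeta). \tag{9}$$

**Proposition 3.2** *Let $F$ be strongly monotone with modulus $\mu$, and let $0<\theta<1$. Suppose that $\zeta\in\mathbb V$, $d=d(\zeta)$ and $t>0$ satisfy $\|F(\zeta+td)-F(\zeta)\|\le\nu t\|d\|$. Then*

$$\Psi_\alpha(\zeta+td)\le\Psi_\alpha(\zeta)-t(\sigma-Ct)\|d\|^2, \tag{10}$$

*where*

$$\sigma:=\frac{4\mu(1-\theta)-\theta\nu^2}{4(1-\theta)^2},\qquad C:=\frac{\alpha(1+\nu^2)}2 .$$

**Proof.** Put $w:=[F(\zeta+td)-F(\zeta)]/t$, so that $\langle d,w\rangle\ge\mu\|d\|^2$ and $\|w\|\le\nu\|d\|$. Inequality (5), with the increments $td$ and $tw$, gives

$$\Psi_\alpha(\zeta+td)\le\Psi_\alpha(\zeta)+t\big(\langle p,d\rangle+\langle q,w\rangle\big)+Ct^2\|d\|^2.$$

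We have $\langle p,d\rangle\le-\theta\|p\|^2$ because $\langle p,q\rangle\ge0$. Also $q=-(d+\theta p)/(1-\theta)$. Therefore

$$\langle p,d\rangle+\langle q,w\rangle\le-\theta\|p\|^2+\frac{\theta\nu}{1-\theta}\|p\|\|d\|-\frac{\mu}{1-\theta}\|d\|^2\le-\sigma\|d\|^2, \tag{11}$$

where the last step completes the square in $\|p\|$. $\square$

## 4 The algorithm and its rate of convergence

The following is Algorithm 4.1 of [14] with stopping tolerance zero. A positive tolerance only truncates the sequence. We abbreviate $\Psi_k:=\Psi_\alpha(\zeta^k)$, $h_k:=h(\zeta^k)$ and $d^k:=d(\zeta^k)$.

**Algorithm 4.1**

**(Step 0)** Fix $\zeta^0\in\mathbb V$, $\theta\in[0,1]$, $\gamma,\delta\in(0,1)$ and an integer $M\ge1$. Start with $k=0$ and $m(0)=0$.

**(Step 1)** Stop if $\Psi_k=0$.

**(Step 2)** If $k\ge1$, pick an integer $m(k)$ with $0\le m(k)\le\min\{m(k-1)+1,M-1\}$. Put $W_k:=\max_{0\le j\le m(k)}\Psi_{k-j}$. Take as $t_k$ the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ for which

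$$\Psi_\alpha(\zeta^k+td^k)\le W_k-\delta t^2h_k. \tag{12}$$

**(Step 3)** Put $\zeta^{k+1}:=\zeta^k+t_kd^k$, increase $k$ by one, and return to Step 1.

Let $\mathcal L(\zeta^0):=\{\zeta:\Psi_\alpha(\zeta)\le\Psi_0\}$. We need a Lipschitz bound $\nu>0$ only along the search segments:

$$\|F(\zeta+td(\zeta))-F(\zeta)\|\le\nu t\|d(\zeta)\|\qquad\forall\zeta\in\mathcal L(\zeta^0),\ t\in(0,1]. \tag{13}$$

Any Lipschitz constant of $F$ will do.

**Theorem 4.1** *Suppose that $F$ is continuous, is strongly monotone with modulus $\mu$, and satisfies (13). Let*

$$0<\theta<\frac{4\mu}{4\mu+\nu^2}.$$

*Then (1) has a unique solution $\zeta^*$, and every line search in Algorithm 4.1 terminates. The algorithm either stops at $\zeta^*$ or generates an infinite sequence with*

$$\Psi_k\le\rho^k\Psi_0,\qquad\|\zeta^k-\zeta^*\|\le\frac{\sqrt{2(\alpha^2-1)\Psi_0}}{1-\sqrt\rho}\,\rho^{k/2}\qquad\forall k\ge0, \tag{14}$$

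*where $\rho\in(0,1)$ depends only on $\alpha,\theta,\gamma,\delta,M,\mu$ and $\nu$.*

**Proof.** The condition on $\theta$ gives $\sigma>0$ and $\eta>0$. Define

$$\bar t:=\frac{\sigma}{C+\delta\eta^{-2}},\qquad\tau:=\min\{1,\gamma\bar t\},\qquad\kappa:=C+\frac{\alpha^2}{2(\alpha^2-1)},\qquad\rho:=\Big(1+\frac{\delta\tau^2}\kappa\Big)^{-1/M}.$$

We argue by induction. Suppose that $\zeta^0,\dots,\zeta^k$ have been generated, that $\Psi_j\le\rho^j\Psi_0$ for all $j\le k$, and that the algorithm does not stop at $\zeta^k$. Then $\zeta^k\in\mathcal L(\zeta^0)$, so (10) holds at $\zeta^k$ for every $t\in(0,1]$. If also $t\le\bar t$, then by (9)

$$t(\sigma-Ct)\|d^k\|^2\ge\delta t^2\eta^{-2}\|d^k\|^2\ge\delta t^2h_k,$$

and (12) holds because $\Psi_k\le W_k$. Hence the line search terminates with $t_k\ge\tau$.

Next, (10), (9) and (6) give

$$\Psi_{k+1}\le\Psi_k+Ch_k\le\kappa h_k. \tag{15}$$

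Combining this with (12), we get

$$\rho^{-M}\Psi_{k+1}=\Psi_{k+1}+\frac{\delta\tau^2}{\kappa}\Psi_{k+1}\le\Psi_{k+1}+\delta t_k^2h_k\le W_k. \tag{16}$$

Since $m(k)\le M-1$, the induction hypothesis gives $W_k\le\rho^{k-M+1}\Psi_0$. Thus $\Psi_{k+1}\le\rho^{k+1}\Psi_0$, which completes the induction.

If the algorithm stops, its last point solves (1) by Prop. 3.1. Otherwise, (9) and (6) give

$$\|\zeta^{k+1}-\zeta^k\|^2\le h_k\le2(\alpha^2-1)\Psi_0\,\rho^k.$$

Summing a geometric series shows that $\{\zeta^k\}$ converges to a point $\zeta^*$ satisfying (14). By continuity $\Psi_\alpha(\zeta^*)=0$, so $\zeta^*$ solves (1). Finally, any two solutions $\zeta,\xi$ coincide, because

$$\mu\|\zeta-\xi\|^2\le\langle\zeta-\xi,F(\zeta)-F(\xi)\rangle=-\langle\zeta,F(\xi)\rangle-\langle\xi,F(\zeta)\rangle\le0.\qquad\square$$

The devices in (15)–(16) have precedents. Bounding the new value by a multiple of the required decrease is the cost-to-go technique of Luo and Tseng [10]. A contraction relative to the maximum of the recent values is used in [6], and bounds on the increase in one step appear in [2, 9, 14].

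We now recover the original statement. As in [14], let $\mathcal B(\zeta^0)$ be the sum of $\mathcal L(\zeta^0)$ and the closed ball about the origin of radius $\sup\{\|d(\zeta)\|:\zeta\in\mathcal L(\zeta^0)\}$.

**Corollary 4.1** (cf. [14, Theorem 4.2]) *Let $F$ be continuously differentiable and strongly monotone with modulus $\mu$. Suppose that $\|\nabla F\|\le\nu$ on $\mathcal B(\zeta^0)$ and that $\theta$ satisfies (3). If the sequence generated by Algorithm 4.1 is infinite, then it converges R-linearly to the unique solution of (1), and there are $\nu_0>0$ and $\rho\in(0,1)$ with*

$$\Psi_\alpha(\zeta^k)\le\nu_0\,\rho^k\,\Psi_\alpha(\zeta^1)\qquad\forall k\ge1.$$

**Proof.** The segments in (13) lie in $\mathcal B(\zeta^0)$, so (13) follows from the mean value inequality. Also

$$\bar\theta=\frac{4\mu}{4\mu+2+2(\nu+1)^2}<\frac{4\mu}{4\mu+\nu^2}.$$

Thus Theorem 4.1 applies, and since $\Psi_1>0$ we may take $\nu_0=\Psi_0/\Psi_1$. $\square$

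One can also choose $\nu_0$ independently of this ratio. By (15) and (6), $\Psi_{k+1}\le\lambda\Psi_k$ with $\lambda:=2(\alpha^2-1)\kappa>1$. So $\nu_0=(\lambda/\rho)^M$ works for $1\le k\le M$, and then for all $k\ge1$ by (16).

**Remark 4.1** The corollary does not use the Lipschitz continuity of $F$ and $\nabla F$ assumed in [14]. If these do hold, with constants $L$ on $\mathbb V$ and $L'$ on $\mathcal B(\zeta^0)$, then $\nu$ need only bound $\|\nabla F\|$ on $\mathcal L(\zeta^0)$. Indeed, for $\zeta\in\mathcal L(\zeta^0)$ and $t\in(0,1]$, inequality (11) holds with $w$ replaced by the directional derivative $w_0:=F'(\zeta)d$. Moreover, $\|w-w_0\|\le\frac12L't\|d\|^2$ and $\|q\|^2\le h(\zeta)\le2(\alpha^2-1)\Psi_0$. Hence (10) holds with

$$C=\tfrac12\alpha(1+L^2)+\tfrac12L'\sqrt{2(\alpha^2-1)\Psi_0},$$

and the proof of Theorem 4.1 goes through with this constant.

**Remark 4.2** The value $\theta=0$ must be excluded. Take $\mathbb V=\mathbb R$, $\mathcal K=[0,\infty)$, $F(\zeta)=\zeta+1$, $\alpha=2$ and $\theta=0$. For $\zeta>1$ we have $\Psi_\alpha(\zeta)=(2\zeta^2+2\zeta-1)/4$ and $d(\zeta)=-(\zeta-1)/2$. This is a descent direction, so the line search terminates. If $\zeta^0>1$, then $\zeta^{k+1}-1=(1-t_k/2)(\zeta^k-1)>0$ for all $k$, whereas the solution is $\zeta^*=0$.

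## 5 Convergence without monotonicity

The two results of this section together give [14, Theorem 4.1]. The first is proved by the backward argument of [5], applied to limit points.

**Theorem 5.1** *Let $F$ be continuously differentiable, let $\theta\in[0,1]$, and let $\mathcal L(\zeta^0)$ be bounded. Suppose that Algorithm 4.1 generates an infinite sequence. Then*

**(a)** *$\{\zeta^k\}$ is bounded, $\{\Psi_k\}$ converges, $t_k^2h_k\to0$, and $\|\zeta^{k+1}-\zeta^k\|=t_k\|d^k\|\to0$;*

**(b)** *every accumulation point $z$ that does not solve (1) satisfies $h(z)>0$ and $\langle\nabla\Psi_\alpha(z),d(z)\rangle=0$.*

**Proof.** (a) We have $W_{k+1}\le\max\{W_k,\Psi_{k+1}\}=W_k$. So the iterates stay in $\mathcal L(\zeta^0)$, and $W_k$ decreases to some $W\ge0$. Every subsequence of indices $k$ has a further subsequence along which $\zeta^{k+j}\to z_j$ and $t_{k+j}^2h_{k+j}\to a_j$ for $0\le j\le M$. By (12) and (9),

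$$\Psi_\alpha(z_{j+1})+\delta a_j\le W,\qquad\|z_{j+1}-z_j\|^2\le a_j\qquad(0\le j<M).$$

Since $W\le W_{k+M}\le\max_{1\le j\le M}\Psi_{k+j}$, we have $\Psi_\alpha(z_{j+1})=W$ for some $0\le j<M$. This equality forces $a_j=0$ and $z_j=z_{j+1}$. Stepping down to $j=0$ gives $a_0=0$ and $\Psi_\alpha(z_0)=W$. The first subsequence was arbitrary, so $t_k^2h_k\to0$ and $\Psi_k\to W$. The remaining limit follows from (9).

(b) Prop. 3.1 gives $h(z)>0$. Put $g:=\langle\nabla\Psi_\alpha(z),d(z)\rangle$, and restrict $k$ to a subsequence with $\zeta^k\to z$. By (a), $\zeta^{k+j}\to z$ and $t_{k+j}\to0$ for each fixed $j\ge0$. For large $k$ the trial step $t=t_k/\gamma$ was rejected, so

$$\Psi_\alpha(\zeta^k+td^k)-\Psi_k>-\delta t^2h_k.$$

Dividing by $t$ and using the mean value theorem gives $g\ge0$. The mean value theorem also gives $(\Psi_{k+j+1}-\Psi_{k+j})/t_{k+j}\to g$. If $g>0$, then $\Psi_k<\Psi_{k+1}<\dots<\Psi_{k+M}$ for large $k$, contradicting $\Psi_{k+M}\le W_{k+M-1}$. Hence $g=0$. $\square$

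In [14], the boundedness of $\mathcal L(\zeta^0)$ is quoted from earlier work under either of the two conditions below. It also follows from a standard normalization argument. We use one fact about a Euclidean Jordan algebra $(\mathbb V,\circ)$ with cone of squares $\mathcal K$: if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$, then $x\circ y=0$ and $x,y$ operator commute [4, Proposition 6].

**Proposition 5.1** *Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra. Then $\mathcal L(\zeta^0)$ is bounded in each of the following cases.*

**(a)** *$F$ has linear growth and the uniform Jordan P-property. That is, for some $c,c'>0$ and all $\zeta,\xi\in\mathbb V$,*

$$\|F(\zeta)\|\le\|F(0)\|+c'\|\zeta\|,\qquad\lambda_{\max}\big[(\zeta-\xi)\circ(F(\zeta)-F(\xi))\big]\ge c\|\zeta-\xi\|^2,$$

*where $\lambda_{\max}$ denotes the largest eigenvalue.*

**(b)** *$F(\zeta)=T\zeta+b$, where $T$ is linear and has the P-property. That is, $x=0$ whenever $x$ and $Tx$ operator commute and $x\circ Tx\in-\mathcal K$.*

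**Proof.** Suppose that $\xi^i\in\mathcal L(\zeta^0)$ and $r_i:=\|\xi^i\|\to\infty$. In both cases $F$ grows at most linearly, so we may assume that $(\xi^i,F(\xi^i))/r_i\to(x,y)$ with $\|x\|=1$. By homogeneity, $\psi_\alpha(x,y)=\lim_i\Psi_\alpha(\xi^i)/r_i^2=0$. By Prop. 3.1 and the fact just quoted, $x\circ y=0$ and $x,y$ operator commute.

In case (a), apply the second inequality to the pair $\xi^i,0$ and divide by $r_i^2$. In the limit, $\lambda_{\max}(x\circ y)\ge c>0$, a contradiction. In case (b), $y=Tx$, so $x=0$, again a contradiction. $\square$

## 6 Conclusion

For strongly monotone Lipschitz mappings and $0<\theta<4\mu/(4\mu+\nu^2)$, the R-linear convergence of the method of Pan and Chen follows from the identity (8), the one-step bound (10) and the contraction (16). The argument uses only the self-duality of the cone, requires no derivative of $F$, and gives an explicit rate. We do not claim that this rate or the upper limit on $\theta$ is optimal. It would be interesting to know whether other merit functions admit an identity like (8).
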